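# Risk-Aware Multi-Armed Bandits with Minimax Optimal Regret under Unknown Tails

Claude

*Autonomous unpublished manuscript*

***Abstract*—Logarithmic regret bounds for the mean-variance multi-armed bandit (MAB) assume light tails and become vacuous when two arms are nearly tied. This paper removes both restrictions. We first design an algorithm that knows only a bound on the means' spread and on the variances, and prove that it is minimax optimal, up to a universal constant, for every tail envelope at once. In particular, for $K$ arms, horizon $T$ and a bounded $p$-th moment, $2<p\le4$, the minimax regret is $\Theta(K^{\frac{p-2}{2p-2}}T^{\frac{p}{2p-2}})$, with no logarithmic factor. For Gaussian rewards it is $\Theta(K^{1/3}T^{2/3})$. We then design an algorithm that knows nothing about the rewards. For large $T$ it attains all these moment rates simultaneously. On every finite-variance instance with a unique optimal arm, it also has $\mathcal O(\log T)$ regret with the optimal leading constant.**

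***Index Terms*—Multi-armed bandit, mean-variance, heavy tails, minimax regret, adaptivity**

## I. INTRODUCTION

In a multi-armed bandit (MAB), an agent repeatedly chooses an arm and observes only the reward of that arm. A risk-aware agent cares about the fluctuation of its rewards as well as their average, and the mean-variance (MV) criterion [1] combines the two. The criterion comes from finance, where returns are often heavy-tailed. Much of an arm's variance may then be carried by outcomes that the agent has not yet seen.

Sani et al. [2] formulated the MV bandit for bounded rewards. They proposed MV-LCB, which has linear regret when arms with different means are tied, and ExpExp, whose worst-case regret is $\mathcal O(KT^{2/3})$. They asked whether one algorithm can have the strengths of both. For light-tailed rewards, Vakili and Zhao [3] identified $\log T$ and $T^{2/3}$ as the instance-dependent and worst-case orders in $T$, attained by different policies. Liu et al. [4] gave $\mathcal O(\log T)$ bounds for GRA-UCB with Gaussian rewards and for ARA-UCB with unknown sub-Gaussian rewards. Related bounds appear in [5], [6]. Recently, Chang [7] obtained the optimal logarithmic constant for the sum of the risk gaps of the played arms, assuming sub-Gaussian tails and bounded densities, and left heavy tails open. In the risk-neutral problem, heavy tails are well understood when the moment parameters are known [8]. Attaining the same worst-case rates without those parameters is impossible in general [9], [10], but possible under a one-sided tail assumption [9], [11].

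In this paper, we strengthen the main theorem of [4] with two algorithms. The tail-adaptive risk-aware (TRA) algorithm has a finite-time, gap-free bound for all finite-variance rewards (Theorem 1). The universal risk-aware (URA) algorithm uses only $K$, $T$ and the risk tolerance. It has logarithmic regret with the optimal constant, and it is minimax optimal on every moment class (Theorem 2). Theorem 3 gives the matching lower bounds. To our knowledge, the heavy-tailed minimax rates, the sharp dependence on $K$, and the absence of any price in the rate for unknown tails are new.

The difficulty is that changing arms at round $t$ can cost order $t$, because it increases the variance of the reward sequence. The agent must therefore commit early, and the right time to commit depends on tails it cannot see. TRA commits provisionally and audits its choice, with a tolerance that grows with the cost of changing it.

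Several ingredients are borrowed. Truncation, medians of means and lower bounds from rare outliers follow [8]. One-sided tails are exploited in [9], [11], [12]. Using best-arm identification before committing was suggested in [2]. The index of URA and the logarithmic lower bound follow [13], and we analyze that index by discretization and semicontinuity, as in [7].

## II. PROBLEM FORMULATION

There are $K\ge2$ arms and a known horizon $T\ge K$. Arm $i$ yields independent rewards from a law $\nu_i$ with mean $\mu_i$ and finite variance $\sigma_i^2$. For a risk tolerance $\rho\ge0$, the MV $\eta(P)$ of a law $P$ is its variance minus $\rho$ times its mean. Let $\eta_i=\eta(\nu_i)$, let $*$ be an arm minimizing $\eta_i$, and put $\Delta_i=\eta_i-\eta_*$ and $\Gamma_i=\mu_i-\mu_*$.

A possibly randomized policy $\pi$ plays arm $\pi(t)$ and receives $r_t$. Write $\bar r_t$ for the average of $r_1,\dots,r_t$ and $\tau_i$ for the number of plays of arm $i$ in $T$ rounds. As in [3], [4],

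$$\eta_\pi(T)=\mathbb E\sum_{t=1}^T\big[(r_t-\bar r_T)^2-\rho r_t\big],\qquad \mathrm{Reg}_\pi(T)=\eta_\pi(T)-\inf_{\pi'}\eta_{\pi'}(T),$$

where $\pi'$ ranges over all policies that know the laws.

An instance has *scale at most* $S>0$ if $\rho\le S$, $\sigma_i\le S$ and $|\mu_i-\mu_j|\le S$ for all $i,j$. In that case $\Delta_i\le2S^2$. For two independent rewards $X,X'$ of arm $i$, the variable $Y=(X-X')^2/2$ has mean $\sigma_i^2$. We measure tails by

$$V_i(b)=\mathbb E\frac{Y^2}{b+Y},\qquad V(b)=\max_iV_i(b),\qquad b>0 .$$

These functions are nonincreasing and tend to zero as $b\to\infty$. We consider two families of classes.

*Envelope classes.* An envelope is a nonincreasing function $\psi$ on $(0,\infty)$ such that $b\psi(b)$ is nondecreasing and at least $S^4$. The class $\mathcal E(S,\psi)$ consists of the instances of scale at most $S$ with $V\le\psi$. Every instance belongs to such a class, with $\psi(b)=V(b)+S^4/b$. Define

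$$R_\psi=\min\Big\{S^2T,\ \inf_{b>0}\max\{S\sqrt{KTb},\,T\psi(b)\}\Big\}.$$

Since

$$\max\{S\sqrt{KTb},\,TS^4/b\}\ge S^2(KT^2)^{1/3},\tag{1}$$

we have $R_\psi\ge S^2(KT^2)^{1/3}$.

*Moment classes.* For $2<p\le4$ and $M\ge S$, the class $\mathcal M(S,M,p)$ consists of the instances of scale at most $S$ with $\mathbb E|X-\mu_i|^p\le M^p$ for every arm. Put $\psi_p(b)=\max\{M^pb^{1-p/2},S^4/b\}$, which is an envelope. We have $y^2/(b+y)\le y^{p/2}b^{1-p/2}$ and $\mathbb EY^{p/2}\le2^{p/2}M^p$, so

$$V\le4\psi_p\quad\text{on }\mathcal M(S,M,p).\tag{2}$$

For $b\ge S^2$ the first term of $\psi_p$ is the larger one. Hence $S\sqrt{KTb}$ and $T\psi_p(b)$ cross at $b^\circ=(M^{2p}T/(KS^2))^{1/(p-1)}\ge S^2$, and

$$R_p:=R_{\psi_p}=\min\Big\{S^2T,\ (S^2K)^{\frac{p-2}{2p-2}}(M^2T)^{\frac p{2p-2}}\Big\}.$$

Finally, for $\Delta_i>0$ let

$$d_i=\inf\{\mathrm{KL}(\nu_i,P):\ \eta(P)\le\eta_*\}.$$

Here and below, $P$ ranges over laws with finite variance. We write $\ell=\log T$, $H=1+\ell$ and $x_+=\max\{x,0\}$.

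## III. PROPOSED ALGORITHMS

Both algorithms stop when round $T$ is reached. Ties are broken by arm number.

### A. Tail-adaptive risk-aware algorithm (TRA)

TRA is given a scale bound $S$ and no information on the tails. Dividing the rewards and $\rho$ by $S$, we describe it for $S=1$. The design rests on the following fact.

**Fact 1.** (Spitzer [14], Kingman [15]) *Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean zero and variance $v$, and let $\bar\xi_j$ be the average of the first $j$. For $y>0$,*

$$\sum_{j\ge1}\mathbb E(\bar\xi_j-y)_+=\mathbb E\sup_{j\ge0}\sum_{s=1}^j(\xi_s-y)\le\frac v{2y}.$$

TRA runs in phases $k=0,1,\dots$, with

$$n_k=2^k,\qquad\delta_k=Kn_k/T,\qquad b_k=n_k\delta_k=T\delta_k^2/K .$$

In phase $k$, a *block* of arm $i$ consists of $n_k$ fresh pairs $(X,X')$ of its rewards. The *score* of the block is the average over these pairs of

$$Z=\frac{b_kY}{b_k+Y}-\rho X-\frac1{b_k}.$$

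Let $w_{i,k}=V_i(b_k)+1/b_k$. Then $\mathbb EZ=\eta_i-w_{i,k}$, and

$$\operatorname{Var}Z\le2\,\mathbb E\Big(\frac{b_kY}{b_k+Y}\Big)^2+2\rho^2\sigma_i^2\le2b_kV_i(b_k)+2=2b_kw_{i,k}.$$

Thus a block score has

$$\text{mean }\ \eta_i-w_{i,k}\qquad\text{and variance at most }\ 2\delta_kw_{i,k}.\tag{3}$$

The bias and the variance are both unknown, but their ratio is controlled. This is all that Fact 1 needs.

**Search.** Play one block of every arm. The index of an arm is the average of its block scores in the current search. Draw $D$ uniformly from $\{0,\dots,K-1\}$. Then, $D$ times in succession, play one more block of the arm with the smallest index. Return the arm $J$ that now has the smallest index, together with that index $L$.

**TRA.** In phase $0$, run a search to obtain $(J,L)$. In each phase $k\ge1$, *audit* $J$ by playing two blocks of it. If both scores exceed $L+8\delta_k$, run a search and overwrite $(J,L)$. Otherwise keep $(J,L)$.

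### B. Universal risk-aware algorithm (URA)

URA is given only $K$, $T$ and $\rho$. Set

$$N=\lceil\ell^2\rceil,\quad m=\lceil\ell^{1/4}\rceil,\quad u=\ell+(2m^2+2)\log(N+1),\quad\gamma=1/\ell,\quad h=\lceil T^{1/3}\rceil .$$

Note that $u/\ell\to1$. Let $g$ round a real number to the nearest point of $\{j/m:j\in\mathbb Z,\ |j|\le m^2\}$, and let $gP$ be the image of a law $P$ under $g$. If $\hat\nu_{i,n}$ is the empirical law of $n$ rewards of arm $i$, define the index

$$B_i(n)=\inf\{\eta(P):\ n\,\mathrm{KL}(g\hat\nu_{i,n},gP)\le u\},\qquad B_i(0)=-\infty .$$

**Fact 2.** (Method of types [16]) *If $\hat P_n$ is the empirical law of $n$ samples from a law $P$ on $d$ points, then $\Pr\{n\,\mathrm{KL}(\hat P_n,P)>u\}\le(n+1)^de^{-u}$.*

Taking $d=2m^2+1$ and a union bound over $n$ gives

$$\Pr\{B_*(n)>\eta_*\text{ for some }n\le N\}\le1/T.\tag{4}$$

To *measure* arm $i$, draw $2\lceil\ell\rceil+1$ groups of $h$ fresh pairs. Let $\hat\sigma_i^2$ and $\hat\mu_i$ be the medians of the group averages of $Y$ and of $X$. URA has four steps, and its indexes use only the rewards from Steps 1 and 3.

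1. Play the arm with the smallest index until some arm $J$ has been played $N$ times.
2. Measure $J$ and set $\hat\eta=\hat\sigma_J^2-\rho\hat\mu_J+(1+\rho)\gamma$.
3. Continue playing each $i\ne J$ until its index exceeds $\hat\eta$ or it has been played $N$ times. If all these indexes exceed $\hat\eta$, *commit* to $J$ for the remaining rounds.
4. Otherwise measure every arm. Then run TRA on fresh rewards, with horizon parameter $T$ and scale
$$\hat S=\max\Big\{\rho,\ \max_i\sqrt{\hat\sigma_i^2+\gamma},\ \max_{i,j}|\hat\mu_i-\hat\mu_j|+2\gamma\Big\}.$$

We also use two standard properties.

**Fact 3.** *(a) The Kolmogorov distance between $\hat\nu_{i,n}$ and $\nu_i$ exceeds $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$ [17]. (b) $\mathrm{KL}$ is jointly lower semicontinuous under weak convergence [18].*

## IV. THEORETICAL ANALYSIS

We first bound the regret in terms of

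$$G=\sum_i\Delta_i\tau_i,\qquad Q=\min_{x\in\mathbb R}\sum_{t=1}^T(\mu_{\pi(t)}-x)^2,$$

using only finite variances. Always playing $*$ has cumulative MV $T\eta_*-\sigma_*^2$, so $\inf_{\pi'}\eta_{\pi'}(T)\le T\eta_*$. Let $\sigma_{\max}=\max_i\sigma_i$. The martingale $W_t=\sum_{s\le t}(r_s-\mu_{\pi(s)})$ satisfies $\mathbb EW_t^2\le t\sigma_{\max}^2$.

**Lemma 1.** *For every policy,*

$$\mathbb E[G+Q/2]-2\sigma_{\max}^2H\le\mathrm{Reg}_\pi(T)\le\mathbb E[G+2Q]+4\sigma_{\max}^2H .$$

*Proof:* Any real sequence with running averages $\bar x_t$ satisfies

$$\sum_{t=1}^T(x_t-\bar x_T)^2=\sum_{t=2}^T\frac{t-1}t(x_t-\bar x_{t-1})^2 .$$

Put $z_t=\mu_{\pi(t)}-\frac1{t-1}\sum_{s<t}\mu_{\pi(s)}$. Applying the identity to the means gives $Q=\sum_{t\ge2}\frac{t-1}tz_t^2$. Applying it to the rewards and conditioning on the past gives

$$\mathbb E\sum_t(r_t-\bar r_T)^2=\sum_{t=2}^T\frac{t-1}t\,\mathbb E\Big[\sigma_{\pi(t)}^2+\Big(z_t-\frac{W_{t-1}}{t-1}\Big)^2\Big].$$

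Now use $z^2/2-y^2\le(z-y)^2\le2z^2+2y^2$ and $\sum_{t\le T}1/t\le H$. We obtain

$$\mathbb E[G+Q/2]-2\sigma_{\max}^2H\le\eta_\pi(T)-T\eta_*\le\mathbb E[G+2Q]+2\sigma_{\max}^2H .$$

In particular, $\inf_{\pi'}\eta_{\pi'}(T)-T\eta_*$ lies in $[-2\sigma_{\max}^2H,0]$, and the claim follows. ∎

The next lemma refines the regret decomposition of [3].

**Lemma 2.** *Suppose the optimal arm is unique. Fix $a>0$ with $a\Gamma_i^2\le\Delta_i/2$ for all $i$, and let $C=(1+1/a)\sigma_{\max}^2$. Then*

$$\mathbb E\sum_{i\ne*}\tau_i\Big[\Delta_i+\Gamma_i^2-(1+a)\Gamma_i^2\frac{T-\tau_*}T\Big]-C\le\mathrm{Reg}_\pi(T)\le\sum_{i\ne*}(\Delta_i+\Gamma_i^2)\mathbb E\tau_i+C,$$

*and each bracket is at least $\Delta_i/2$.*

*Proof:* Let $A=\sum_i\Gamma_i\tau_i$. Centering the rewards at $\mu_*$ gives

$$\eta_\pi(T)-T\eta_*=\sum_i(\Delta_i+\Gamma_i^2)\mathbb E\tau_i-\frac1T\mathbb E(A+W_T)^2 .$$

We have $(A+W_T)^2\le(1+a)A^2+(1+1/a)W_T^2$, and $A^2\le(T-\tau_*)\sum_i\Gamma_i^2\tau_i$ by Cauchy–Schwarz. So the stated lower bound holds for $\eta_\pi(T)-T\eta_*$, and hence for the regret. The brackets are at least $\Delta_i-a\Gamma_i^2\ge\Delta_i/2$. Therefore $\inf_{\pi'}\eta_{\pi'}(T)\ge T\eta_*-C$, which gives the upper bound. ∎

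### A. Learning regret of TRA

For the analysis, we let TRA continue past round $T$ with its parameters unchanged.

**Lemma 3.** *Let $S=1$. Conditionally on the history before it starts, a search in phase $k$ returns $(J,L)$ with*

$$\mathbb E(L-\eta_*)_+\le\delta_k,\qquad\mathbb E(\eta_J-L)_+\le\delta_k+2\max_iw_{i,k}.$$

*Proof:* Give each arm an infinite sequence of block scores, and let $A_{i,j}$ be the average of the first $j$. By (3) and Fact 1 with $y=w_{i,k}$, applied with each sign,

$$\sum_{j\ge1}\mathbb E(A_{i,j}-\eta_i)_+\le\delta_k,\qquad\sum_{j\ge1}\mathbb E(\eta_i-2w_{i,k}-A_{i,j})_+\le\delta_k .$$

The first claim follows because $L\le A_{*,j}$ for some $j$.

For the second claim, fix all the scores. Each of the $K$ values of $D$ determines a pair $(i,j)$ with $J=i$ and $L=A_{i,j}$, where $j$ is the number of blocks of arm $i$. These pairs are distinct, because the arm with the smallest index receives the next block. Averaging over $D$ gives

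$$\mathbb E(\eta_J-2w_{J,k}-L)_+\le\frac1K\sum_i\sum_{j\ge1}\mathbb E(\eta_i-2w_{i,k}-A_{i,j})_+\le\delta_k .\qquad∎$$

The first bound of Lemma 3 does not involve the tails. It protects TRA during the early phases, when the bias may be much larger than $\delta_k$. Define

$$\Phi_S(b)=\max\{S\sqrt{KTb},\ T(V(b)+S^4/b)\}.$$

**Lemma 4.** *Consider an instance of scale at most $S$, and let $b>0$. There is a random round $\theta$ after which TRA plays only one arm $J_\infty$, and*

$$4S^2\,\mathbb E\theta+T\,\mathbb E\Delta_{J_\infty}\le622\,\Phi_S(b).$$

*Proof:* By rescaling, take $S=1$. Let $k_0$ be the first phase with $T\delta_{k_0}\ge\Phi_1(b)$, and put $\delta=\delta_{k_0}$. By (1), $\Phi_1(b)\ge K=T\delta_0$, so $T\delta\le2\Phi_1(b)$. For $k\ge k_0$ we have $b_k\ge b$, and hence

$$w_{i,k}\le V(b)+1/b\le\delta\quad\text{for all }i.$$

Let $(J_k,L_k)$ be the stored pair at the end of phase $k$, and put $U_k=(\eta_{J_k}-L_k)_+$. Let $E_k$ be the event that phase $k$ contains a search. Lemma 3 gives

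$$\mathbb E[U_k\mathbf 1_{E_k}]\le(\delta_k+2\delta)\Pr(E_k),\qquad k\ge k_0.\tag{5}$$

For $k>k_0$ the right side is at most $2\delta_k\Pr(E_k)$.

*Step 1: the state after phase $k_0$.* If $k_0=0$, then (5) gives $\mathbb EU_{k_0}\le3\delta$. Otherwise let $e,e'$ be the deviations of the two audit scores of phase $k_0$ from their conditional mean. Off $E_{k_0}$, one of the scores is at most $L_{k_0}+8\delta$, so $U_{k_0}\le9\delta+\max\{|e|,|e'|\}$. By (3),

$$\mathbb E\max\{|e|,|e'|\}\le(\mathbb Ee^2+\mathbb Ee'^2)^{1/2}\le2\delta.$$

Together with (5), this shows that $\mathbb EU_{k_0}\le11\delta$ in both cases.

*Step 2: the cost of later searches.* For $k>k_0$, let $F_k=E_k\cap\{U_{k-1}\le4\delta_k\}$. On $F_k$, both audit scores exceed $\eta_{J_{k-1}}+4\delta_k$. They are conditionally independent, so (3) and Chebyshev's inequality give $\Pr(F_k)\le(\delta/(8\delta_k))^2$. Therefore

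$$\sum_{k>k_0}\delta_k\Pr(F_k)\le\delta/64.$$

On $E_k\setminus F_k$ we have $\delta_k<U_{k-1}/4$. Each stored pair is overwritten at most once, so for every $k_1>k_0$,

$$\sum_{k=k_0+1}^{k_1}U_{k-1}\mathbf 1_{E_k}\le U_{k_0}+\sum_{k=k_0+1}^{k_1}U_k\mathbf 1_{E_k}.$$

By (5) and Step 1, the finite sum $\beta=\sum_{k=k_0+1}^{k_1}\delta_k\Pr(E_k)$ satisfies

$$\beta\le\frac\delta{64}+\frac{11\delta+2\beta}4 .$$

Solving for $\beta$ and letting $k_1\to\infty$ yields

$$\sum_{k>k_0}\delta_k\Pr(E_k)\le6\delta.\tag{6}$$

*Step 3: the final arm.* By (6), there are almost surely finitely many searches. Let $\kappa$ be the larger of $k_0$ and the phase of the last search. Let $\theta$ be the last round of phase $\kappa$, and let $J_\infty=J_\kappa$. Phase $k$ has at most $(4K+2)n_k\le5T\delta_k$ rounds. Thus $\theta\le10T\delta_\kappa$, and (6) gives $\mathbb E\theta\le70T\delta$.

Next, $\Delta_{J_\infty}\le U_\kappa+(L_\kappa-\eta_*)_+$. By Step 1, (5) and (6),

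$$\mathbb EU_\kappa\le\mathbb EU_{k_0}+\sum_{k>k_0}\mathbb E[U_k\mathbf 1_{E_k}]\le23\delta .$$

The value $L_\kappa$ was returned by some search, so Lemma 3 and (6) give

$$\mathbb E(L_\kappa-\eta_*)_+\le\sum_{k\ge0}\delta_k\Pr(E_k)\le2\delta+6\delta .$$

Hence $4\mathbb E\theta+T\mathbb E\Delta_{J_\infty}\le311T\delta\le622\Phi_1(b)$. ∎

**Theorem 1.** *For all $T\ge K\ge2$ and every instance of scale at most $S$, with ties allowed,*

$$\mathrm{Reg}_{\rm TRA}(T)\le626\inf_{b>0}\max\Big\{S\sqrt{KTb},\ T\Big(V(b)+\frac{S^4}b\Big)\Big\}.$$

*In particular, the regret is at most $1252R_\psi$ on every class $\mathcal E(S,\psi)$, and at most $3130R_p$ on every class $\mathcal M(S,M,p)$.*

*Proof:* We have $G\le2S^2\theta+T\Delta_{J_\infty}$. Taking $x=\mu_{J_\infty}$ in the definition of $Q$ gives $Q\le S^2\theta$. Also $S^2H\le S^2(2T^2)^{1/3}\le\Phi_S(b)$ by (1). Lemmas 1 and 4 now give the first claim.

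Every policy satisfies $G+2Q\le4S^2T$, so its regret is at most $8S^2T$ by Lemma 1. The other claims follow from this, from $S^4/b\le\psi(b)$, and from (2). ∎

### B. Learning regret of URA

**Lemma 5.** *If $\varepsilon>0$ and $\varepsilon\ge12\,(2V_i(\sqrt h)+\sigma_ih^{-1/4})$, then a measurement of arm $i$ satisfies $|\hat\sigma_i^2-\sigma_i^2|\le\varepsilon$ and $|\hat\mu_i-\mu_i|\le\varepsilon$ with probability at least $1-2/T$.*

*Proof:* Write $Y=\frac{bY}{b+Y}+\frac{Y^2}{b+Y}$ with $b=\sqrt h$. The first part has second moment at most $b\sigma_i^2$, and the second has mean $V_i(b)$. So a group average of $Y$ has mean absolute error at most $\sigma_ih^{-1/4}+2V_i(\sqrt h)$. For $X$, this error is at most $\sigma_ih^{-1/2}$.

By Markov's inequality, each group average errs by more than $\varepsilon$ with probability at most $1/12$. A median of $r\ge2\ell$ groups errs only if at least half of them do. This has probability at most $2^r12^{-r/2}\le1/T$. ∎

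**Lemma 6.** *Let $\Delta_i>0$. Then $d_i>0$. Moreover, for each $c\in(0,d_i)$ there is $\varepsilon>0$ with the following property for all large $T$. If $n\ge u/c$ and $\hat\nu_{i,n}$ is within Kolmogorov distance $\varepsilon$ of $\nu_i$, then $B_i(n)\ge\eta_*+2\varepsilon$.*

*Proof:* We first prove a compactness statement. Let the maps $g_k$ all be the identity, or be rounding maps with $m\to\infty$. Suppose that

$$\lambda_k\to\nu_i\text{ weakly},\qquad\limsup_k\eta(P_k)\le\eta_*,\qquad\limsup_k\mathrm{KL}(g_k\lambda_k,g_kP_k)\le c<\infty .$$

We claim that some $P$ has $\eta(P)\le\eta_*$ and $\mathrm{KL}(\nu_i,P)\le c$.

Since $g_k$ tends to the identity locally uniformly, $g_k\lambda_k\to\nu_i$ weakly. Hence some interval $I=[-x_0,x_0]$ has $g_k\lambda_k(I)\ge1/2$ for large $k$. Data processing gives

$$\mathrm{KL}(g_k\lambda_k,g_kP_k)\ge\tfrac12\log\frac1{g_kP_k(I)}-\log2 .$$

So there is $\alpha>0$ with $P_k([-x_0-1,x_0+1])\ge\alpha$ for large $k$. If $P_k$ has mean $x_k$ and variance $v_k$, then for large $k$,

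$$\alpha(|x_k|-x_0-1)_+^2\le v_k\le\eta_*+1+\rho x_k .$$

Thus $x_k$ and $v_k$ are bounded. Along a subsequence, $P_k$ and $g_kP_k$ converge weakly to a law $P$. The means converge by uniform integrability, and second moments are lower semicontinuous, so $\eta(P)\le\eta_*$. Fact 3(b) gives $\mathrm{KL}(\nu_i,P)\le c$, proving the claim.

If $d_i=0$, apply the claim with identity maps, $\lambda_k=\nu_i$ and $c=0$. It gives $P=\nu_i$, contradicting $\Delta_i>0$. If the second assertion failed for every $\varepsilon=1/k$, we would obtain horizons tending to infinity and sequences as above, with $\eta(P_k)<\eta_*+2/k$ and divergences at most $c$. The claim would then give $d_i\le c$, a contradiction. ∎

**Theorem 2.** *URA, which uses only $K$, $T$ and $\rho$, has both of the following properties.*

*(a) On every finite-variance instance with a unique optimal arm,*

$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_{\rm URA}(T)}{\log T}\le\sum_{i\ne*}\frac{\Delta_i+\Gamma_i^2}{d_i}<\infty .$$

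*(b) For every $p\in(2,4]$ and $M\ge S\ge\rho$ with $S>0$, there is $T_0=T_0(K,S,M,p)$ such that for all $T\ge T_0$,*

$$\sup_{\mathcal M(S,M,p)}\mathrm{Reg}_{\rm URA}(T)\le3130\,(S^2K)^{\frac{p-2}{2p-2}}(M^2T)^{\frac p{2p-2}} .$$

*Proof:* We may assume that each arm has an infinite reward sequence reserved for Steps 1 and 3, independent of all other rewards.

(a) Fix $c_i\in(0,d_i)$ for $i\ne*$, and take one $\varepsilon$ that works in Lemma 6 for all these arms. Let $N_i$ be the first $n\ge u/c_i$ at which $\hat\nu_{i,n}$ is within $\varepsilon$ of $\nu_i$. By Fact 3(a), for large $T$,

$$\mathbb EN_i\le u/c_i+\mathcal O(1),\qquad\Pr\{N_i\ge N\}\le2e^{-2(N-1)\varepsilon^2}\le1/T .$$

Since $V(\sqrt h)\to0$ and $\gamma\to0$, Lemma 5 with accuracy $\varepsilon/(2+2\rho)$ gives $\Pr\{\hat\eta>\eta_J+\varepsilon\}\le2/T$ for large $T$. Together with (4), the following hold with probability $1-\mathcal O(1/T)$:

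- $B_*(n)\le\eta_*$ for all $n\le N$;
- $N_i<N$ for all $i\ne*$;
- $\hat\eta\le\eta_J+\varepsilon$.

On this event, an arm $i\ne*$ that has been played $N_i$ times has index at least $\eta_*+2\varepsilon$, so Step 1 never plays it again. Hence $J=*$ and $\hat\eta\le\eta_*+\varepsilon$. In Step 3 the index of arm $i$ exceeds $\hat\eta$ by its $N_i$-th play, so URA commits to $*$. Therefore $\mathbb E\tau_i\le u/c_i+\mathcal O(1)$. Apply Lemma 2, use $u/\ell\to1$, and let $c_i\uparrow d_i$.

(b) All estimates in this part are uniform over the class. By (2), $V(\sqrt h)$ decays polynomially in $T$, so Lemma 5 applies with $\varepsilon=\gamma$ for large $T$. Call a run *good* if the event in (4) does not occur and all measurements are accurate within $\gamma$. There are at most $K+1$ measurements, so the other runs have probability at most $(2K+3)/T$. They contribute $\mathcal O(1)$ to $\mathbb E[G+2Q]$.

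The number of rounds before URA commits or starts TRA is at most a deterministic $T_1=\mathcal O(T^{1/3}\log T)$. If a good run commits, then $J=*$. Indeed, otherwise some $n\le N$ would satisfy

$$\eta_*\ge B_*(n)>\hat\eta\ge\eta_J\ge\eta_* .$$

Such a run has $G+2Q\le4S^2T_1$.

If a good run starts TRA, then the instance has scale at most $\hat S$, and $\hat S\le S+o(1)$. Condition on the reserved sequences and the measurements. As in the proof of Theorem 1, Lemma 4 bounds the conditional mean of $G+2Q$ by

$$4\hat S^2T_1+622\,\Phi_{\hat S}(b^\circ).$$

For large $T$ we have $R_p=S\sqrt{KTb^\circ}=T\psi_p(b^\circ)$, so (2) gives $\Phi_{\hat S}(b^\circ)\le(5+o(1))R_p$. Both $T_1$ and $H$ are $o(R_p)$. Lemma 1 therefore bounds the regret by $(3110+o(1))R_p$. ∎

### C. Matching lower bounds

The next lemma extends the trade-off behind the $T^{2/3}$ bound of [3] to $K$ arms and general laws.

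**Lemma 7.** *For $j\in\{0,1\}$, let $P_j$ and $P_j'$ have mean $j/2$ and variance at most $1$. Suppose that $\eta(P_0)=\eta(P_1)$ and $\eta(P_j')=\eta(P_j)-\Delta$ with $\Delta>0$. Suppose also that, for an integer $1\le n\le T/K$, the $n$-fold products of $P_j$ and $P_j'$ are within total variation distance $1/16$ for both $j$. Then every policy has regret at least*

$$\min\{Kn/192,\ T\Delta/32\}-2H$$

*on some instance whose arms follow these laws.*

*Proof:* Split the arms into groups $0$ and $1$, each of size at least $K/3$. In the base instance, every arm of group $j$ has law $P_j$. Let $\Theta_j$ count the plays of group $j$. Then

$$Q=\frac{\Theta_0\Theta_1}{4T}\ge\frac{\min_j\Theta_j}8.$$

If $\mathbb E\min_j\Theta_j\ge Kn/12$, Lemma 1 gives the claim.

Otherwise, by Markov's inequality, some group $j$ has $\Pr\{\Theta_j\le Kn/6\}\ge1/4$. On this event, at least half of its arms have $\tau_i\le n$. Hence one of its arms has $\Pr\{\tau_i\le n\}\ge1/8$.

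Change the law of this arm to $P_j'$, which makes it the unique optimal arm. The event $\{\tau_i\le n\}$ depends on arm $i$ only through its first $n$ rewards, so it still has probability at least $1/16$. Thus $\mathbb EG\ge\Delta(T-n)/16\ge T\Delta/32$, and Lemma 1 applies. ∎

**Theorem 3.** *(a) Let $S\ge\rho$ and $T\ge K\ge2$. Every policy, even one that knows the class, has worst-case regret at least*

- *$R_\psi/8192-2S^2H$ on $\mathcal E(S,\psi)$;*
- *$R_p/8192-2S^2H$ on $\mathcal M(S,M,p)$;*
- *$S^2K^{1/3}T^{2/3}/512-2S^2H$ on the Gaussian instances of scale at most $S$.*

*(b) Consider a policy, possibly depending on $T$, whose regret is $o(T^\varepsilon)$ for all $\varepsilon>0$ on every finite-variance instance with a unique optimal arm. On each such instance,*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_\pi(T)}{\log T}\ge\sum_{i\ne*}\frac{\Delta_i+\Gamma_i^2}{d_i}.$$

*The same holds, with the same $d_i$, if the hypothesis and the conclusion are both restricted to sub-Gaussian instances.*

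*Proof:* (a) Take $S=1$. Put

$$\delta=R_\psi/T,\qquad b=\delta^2T/K,\qquad n=\lfloor\delta T/K\rfloor,\qquad q=\frac\delta{16b}.$$

Since $(K/T)^{1/3}\le\delta\le1$, we have $b\ge1$, $1\le n\le T/K$, $Kn\ge\delta T/2$ and $nq\le1/16$. For $b'<b$ we have $\sqrt{KTb'}<R_\psi$, which forces $\psi(b')\ge\delta$. Hence $b\psi(b)\ge b'\delta$, and letting $b'\uparrow b$ gives $\psi(b)\ge\delta$.

Let $\xi$ be a uniform random sign. Independently, let $\zeta$ equal $\pm1$ with probability $q/2$ each, and $0$ otherwise. Define $P_j'$ and $P_j$ as the laws of

$$\frac j2+\sqrt{\frac{\rho j}2}\,\xi\qquad\text{and}\qquad\frac j2+\sqrt{\frac{\rho j}2}\,\xi+\frac{\sqrt b}4\,\zeta .$$

Then $\eta(P_j')=0$ and $\eta(P_j)=\delta/256$, and all variances are at most $1$. The $n$-fold products are within total variation distance $nq\le1/16$. Lemma 7 gives regret at least $\delta T/8192-2H$.

It remains to check that these laws belong to the classes. Fix $b'>0$ and consider a pair of rewards. If neither contains an outlier ($\zeta\ne0$), then $Y\le\mathbf 1\{\xi\ne\xi'\}$. An outlier occurs with probability at most $2q$, and then $Y\le2(1/\sqrt2+\sqrt b/4)^2\le2b$. So

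$$V(b')\le\frac1{2b'}+\frac{8qb^2}{b+b'}\le\frac{\psi(b')}2+\frac{\psi(b)}2\min\Big\{1,\frac b{b'}\Big\}\le\psi(b'),$$

where the last step uses both monotonicity properties of $\psi$. This proves the first bound.

For $\psi=\psi_p$ we have $\delta\le M^pb^{1-p/2}$. The centered rewards then have $L^p$ norm at most $1/\sqrt2+q^{1/p}\sqrt b/4\le1/\sqrt2+M/4\le M$. This proves the second bound.

For the third bound, take $n=\lfloor(T/K)^{2/3}\rfloor$, $\Delta=1/(16\sqrt n)$ and $P_j=\mathcal N(j/2,(1+\rho j)/2)$. Let $P_j'$ be Gaussian with the same mean and with variance smaller by $\Delta$. Since $-x-\log(1-x)\le x^2$ on $[0,1/2]$, we have $\mathrm{KL}(P_j',P_j)\le2\Delta^2$. Pinsker's inequality bounds the total variation distance of the products by $\Delta\sqrt n=1/16$, and Lemma 7 applies.

(b) Fix $i$ with $d_i<\infty$, and take $P$ with $\eta(P)\le\eta_*$ and $\mathrm{KL}(\nu_i,P)$ close to $d_i$. Let $x$ and $v$ be its mean and variance. Here $v>0$, since otherwise a finite divergence would force $\nu_i=P$. Mix $P$ with weight $\alpha$ on the point $x+\rho/2$. Bounding the new variance by the second moment about $x$ shows that $\eta$ drops by at least $\alpha(v+\rho^2/4)$. The divergence rises by at most $-\log(1-\alpha)$. So we may assume that $\eta(P)<\eta_*$, with $c=\mathrm{KL}(\nu_i,P)$ arbitrarily close to $d_i$.

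If $\nu_i$ is sub-Gaussian, replace $P$ outside a large interval by $\nu_i$ and renormalize. The result is sub-Gaussian, and its MV and divergence tend to those of $P$ as the interval grows.

Let $\Pr'$ refer to the instance with $\nu_i$ replaced by $P$, in which $i$ is the unique optimal arm. Fix $\varepsilon\in(0,1/2)$ and put $n=\lfloor(1-2\varepsilon)\ell/c\rfloor$. Let $\Lambda$ be the log-likelihood ratio of $\nu_i$ to $P$ on the first $n$ rewards of arm $i$. A change of measure gives

$$\Pr\{\tau_i\le n\}\le\Pr\{\Lambda>(1-\varepsilon)\ell\}+T^{1-\varepsilon}\,{\Pr}'\{\tau_i\le n\}.$$

The first term vanishes by the law of large numbers. Lemma 2 and the hypothesis give $\mathbb E'[T-\tau_i]=o(T^\varepsilon)$, so the second term vanishes by Markov's inequality.

Likewise, $(T-\tau_*)/T\to0$ in probability on the original instance. All terms inside the expectation in Lemma 2 are nonnegative, so arm $i$ contributes at least $(1-o(1))\,n(\Delta_i+\Gamma_i^2)$. Sum over $i$, then let $\varepsilon\downarrow0$ and $c\to d_i$. ∎

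## V. COMPARISON WITH EXISTING RESULTS

By (1), the term $2S^2H$ in Theorem 3(a) is at most half of the leading term once $T$ exceeds an absolute constant. Theorems 1 and 3 then determine the minimax regret up to universal constants. Gaussian instances of scale at most $S$ lie in $\mathcal M(S,3^{1/4}S,4)$, so their minimax regret is $\Theta(S^2K^{1/3}T^{2/3})$. The table lists the guarantees as stated in each work, with scale parameters fixed.

| Algorithm | Rewards | Fixed instance | Worst case |
|---|---|---|---|
| ExpExp [2] | bounded | order $T^{2/3}$ | $\mathcal O(KT^{2/3})$ |
| MV-UCB [3] | light-tailed, known parameter | $\mathcal O(\log T)$ | linear |
| ARA-UCB [4] | sub-Gaussian | $\mathcal O(\log T)$ | not given |
| Thompson sampling [7] | sub-Gaussian, bounded density | optimal constant for $\mathbb EG$ | not given |
| URA | finite variance; unknown $p$-th moment for the worst case | optimal constant | $\Theta(K^{\frac{p-2}{2p-2}}T^{\frac p{2p-2}})$, optimal |

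We compare with the order of the bounds in [4] because their displayed coefficient cannot hold on all instances. For $\rho=0$ it is $C\sum_i(\Delta_i+\Gamma_i^2)$, where $C$ is a fixed tuning constant. The change of measure in Theorem 3(b), with a Gaussian alternative, forces a larger coefficient when two Gaussian arms have sufficiently close variances.

Our results have three limitations. Both algorithms use the horizon, as ExpExp does, whereas the indexes of [4] do not. Theorem 1 holds for every $T\ge K$, but Theorem 2 concerns large $T$. Finally, the logarithmic constant is optimal for an unknown reward family, and a policy told that the rewards are Gaussian may do better.

## VI. CONCLUSION

We determined the minimax regret of the MV bandit for every tail envelope, including its dependence on the number of arms. Auditing a provisional commitment attains this regret without knowledge of the tails. A second algorithm, with no distributional input, is minimax optimal on all moment classes for large horizons and has the optimal logarithmic constant on every finite-variance instance with a unique optimal arm. The universal constants were not optimized, and their sharp values remain open.
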